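# On the Limiting Sensitivity Value of Pooled Subgroups in Pair-Matched Observational Studies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose the sensitivity value of a signed rank test is known in every subgroup of a pair-matched study. How large or small can it be when all pairs are ranked together? For continuous pair differences and any nondecreasing log-concave score function, we find the sharp large-sample bounds over arbitrarily many subgroups. For Wilcoxon's test, subgroup values of at most $\Gamma$ give a pooled value of at most $\Gamma+(1+\Gamma)\operatorname{arsinh}\sqrt\Gamma$. Subgroups sharing a large value $\Gamma$ can pool to as much as about $\frac12\Gamma\log\Gamma$ or as little as about $\sqrt\Gamma$, and both orders occur even under a constant additive effect. For Wilcoxon's test we also obtain the exact range with two subgroups.

## 1. Introduction

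The sensitivity value of an observational study is the smallest hidden bias $\Gamma$, in the model of Rosenbaum (2002, Chapter 4), at which a finding stops being significant (Zhao, 2019). In large samples it approaches the design sensitivity $\tilde\Gamma=\mu/(1-\mu)$, where $\mu$ is the limit of the normalized test statistic (Rosenbaum, 2004). Hsu et al. (2013) observed that a subgroup with a large effect can be less sensitive than the whole study.

Zhao (2019, Section 6) explains this by taking the limit for two combined subgroups to be the average $\pi_1\mu_1+\pi_2\mu_2$. The better subgroup is then always preferable in a large study. This formula is correct when pairs are ranked within subgroups and the statistics are averaged; Lee et al. (2018) combine within-group statistics in a similar way. An investigator who ignores the subgroups, however, ranks all pairs together.

Table 1 shows the difference this makes for Wilcoxon's test. Studies A and B each have two equally large subgroups with design sensitivities $4.26$ and $3$, so the averaging formula gives $3.55$. With joint ranking, Study A is less sensitive than both of its subgroups, and Study B is more sensitive than both.

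**Table 1.** Two studies whose subgroups have identical design sensitivities. Each value is spread over a very short interval.

| Study | Subgroup 1 (probabilities 0.9, 0.1) | Subgroup 2 (probabilities 0.5, 0.5) | $\tilde\Gamma_1$ | $\tilde\Gamma_2$ | Pooled $\tilde\Gamma$ |
|---|---|---|---|---|---|
| A | $2,\ -3$ | $4,\ -1$ | 4.26 | 3.00 | **6.41** |
| B | $1,\ -4$ | $3,\ -2$ | 4.26 | 3.00 | **1.60** |

Our goal is to determine how far pooling can move the sensitivity value. The closest earlier work concerns Simpson-like paradoxes for rank sum and Kruskal–Wallis statistics. It establishes that reversals occur (Haunsperger and Saari, 1991; Haunsperger, 2003; Bargagliotti, 2009), and studies their significance and frequency (Bargagliotti and Greenwell, 2011; Boudreau et al., 2023). A sensitivity analysis depends on the size of the statistic as well as its direction. We know of no earlier sharp bounds on the size of a pooled signed rank statistic.

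Section 2 fixes notation and Section 3 defines the pooling bound, which is computed in Section 4. Sections 5 and 6 apply the result to the choice of statistic and of subpopulation. Section 7 discusses limitations. Proofs are in the Appendix.

## 2. Review: Sensitivity value and design sensitivity

Let $Y_1,\dots,Y_I$ be treated-minus-control differences with distinct nonzero absolute values, and let $R_i$ be the rank of $|Y_i|$. Throughout, the score function $\psi:[0,1]\to[0,\infty)$ is nondecreasing and right-continuous, with integral one. Put $\Psi(u)=\int_0^u\psi$ and

$$T=\sum_{i=1}^I q_i1\{Y_i>0\},\qquad q_i=\Psi(R_i/I)-\Psi((R_i-1)/I).$$

Using normalized scores proportional to $\psi(R_i/(I+1))$ changes $T$ by only $O(1/I)$.

Fix $0<\alpha\le1/2$. At bias $\Gamma=\kappa/(1-\kappa)$, Rosenbaum's $p$-value bound is $\bar p_\kappa=\mathrm P(\sum_iq_i\zeta_i\ge T)$, where the data are fixed and the $\zeta_i$ are independent Bernoulli$(\kappa)$ variables. The transformed sensitivity value is $\kappa^*=\inf\{\kappa:\bar p_\kappa\ge\alpha\}$, and the sensitivity value is $\kappa^*/(1-\kappa^*)$. Following Zhao, we allow values below one.

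If the $Y_i$ are sampled independently from a continuous distribution $F$, then $\kappa^*$ converges to

$$\mu(F)=\mathrm E\big[\psi(H(|Y|))1\{Y>0\}\big],\qquad H(y)=\mathrm P(|Y|\le y);$$

see Zhao (2019) or Appendix A.2. The design sensitivity is $\tilde\Gamma(F)=\mu(F)/(1-\mu(F))$. Wilcoxon's test has $\psi(u)=2u$ and $\mu(F)=\mathrm P(Y+Y'>0)$ for independent $Y,Y'\sim F$.

Every $F$ can arise without hidden bias: give both subjects of a pair control outcome zero and a common treated outcome drawn from $F$.

## 3. Definition of the pooling bound

Subgroups with continuous distributions $F_1,\dots,F_K$ and proportions $\pi_1,\dots,\pi_K$ pool to $F=\sum_k\pi_kF_k$.

**Definition 1.** For $0<\Gamma<\infty$, the *pooling bound* $B_\psi(\Gamma)$ is the supremum of $\tilde\Gamma(F)$ over all such finite mixtures with $\tilde\Gamma(F_k)\le\Gamma$ for every $k$.

Replacing $Y$ by $-Y$ inverts $\tilde\Gamma$, so the same function controls both directions:

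$$\Gamma_-\le\tilde\Gamma(F_k)\le\Gamma_+\text{ for all }k\quad\Longrightarrow\quad\frac1{B_\psi(1/\Gamma_-)}\le\tilde\Gamma(F)\le B_\psi(\Gamma_+).\tag{1}$$

## 4. Range of the pooled sensitivity value

### 4.1. Large samples

The extreme cases have a simple form. Given $b_k,n_k\ge0$ with $a_k=b_k+n_k\le1$, define a *ladder* $F_1,\dots,F_K$ by letting $F_k$ spread

- mass $b_k$ uniformly on $(2k-2,\,2k-1)$,
- mass $n_k$ uniformly on $(-2k,\,-2k+1)$,
- mass $1-a_k$ uniformly on $(2K,\,2K+1)$.

Then $1-\mu(F_k)=\Psi(a_k)-\Psi(b_k)$. Within subgroup $k$, the negative differences outrank the positive mass $b_k$. After pooling many subgroups, these two masses receive nearly equal ranks.

Set $\varepsilon=1/(1+\Gamma)$ and define $x_0\in(0,1)$ by $\Psi(1-x_0)=1-\varepsilon$. For $x_0\le x\le1$, let $a(x)\in(0,1]$ solve

$$\Psi(a)-\Psi(a-ax)=\varepsilon.\tag{2}$$

The left side equals $a\int_{1-x}^1\psi(av)\,dv$. It is continuous and strictly increasing in $a$ wherever it is positive, so the solution exists and is unique. Define

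$$W(x)=\begin{cases}x/x_0,&0\le x\le x_0,\\ 1/a(x),&x_0\le x\le1,\end{cases}\qquad\Psi^*(y)=\max_{0\le s\le1}\{sy-\Psi(s)\}.$$

**Theorem 1.** *If $\psi$ is nondecreasing and log-concave, then $W$ is concave and*

$$\frac1{1+B_\psi(\Gamma)}=\max_{\lambda\ge0}\Big\{\lambda-\int_0^1\Psi^*\big(\lambda W'(x)\big)\,dx\Big\}.\tag{3}$$

*The supremum $B_\psi(\Gamma)$ is approached by ladders in which every subgroup has design sensitivity exactly $\Gamma$. In particular, neither end of (1) can be improved.*

The theorem covers Wilcoxon's test and the binary scores of Noether (1973). It also covers the U-statistics $(m,\underline m,m)$ of Rosenbaum (2011), whose limiting scores are constant or proportional to log-concave beta distribution functions.

### 4.2. Finite samples

The bounds have a deterministic counterpart, which holds even if the subgroups are chosen after seeing the outcomes. Put $\delta_n=\|\psi\|_2\sqrt{\log(1/\alpha)/(2n)}$.

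**Corollary 1.** *Let $\psi$ be as in Theorem 1. Partition $I$ pairs into subgroups with sizes $I_k$ and transformed sensitivity values $\kappa_k^*$.*

*(a) If $\kappa_k^*+\delta_{I_k}\le\Gamma/(1+\Gamma)$ for all $k$, then $\kappa^*\le B_\psi(\Gamma)/(1+B_\psi(\Gamma))+\delta_I$.*

*(b) If $\kappa_k^*-\delta_{I_k}\ge\Gamma/(1+\Gamma)$ for all $k$, then $\kappa^*\ge1/(1+B_\psi(1/\Gamma))-\delta_I$.*

## 5. Comparing test statistics

For familiar scores, formula (3) can be evaluated explicitly.

**Corollary 2.** *(a) For Wilcoxon's test,*

$$B_\psi(\Gamma)=\Gamma+(1+\Gamma)\operatorname{arsinh}\sqrt\Gamma.\tag{4}$$

*(b) For $\psi(u)=ru^{r-1}$ with $r>1$, writing $p=\{\Gamma/(1+\Gamma)\}^{1/r}$,*

$$\frac{1+B_\psi(\Gamma)}{1+\Gamma}=\left[\Big(\frac{1-p^r}{1-p}\Big)^{1/(r-1)}+\int_0^p\frac{y^r}{1-y^r}\,dy\right]^{r-1}.$$

*(c) For $\psi(u)=1\{u\ge\tau\}/(1-\tau)$ with $0\le\tau<1$,*

$$B_\psi(\Gamma)=\Gamma+\frac{\tau}{1-\tau}(1+\Gamma)^2.$$

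*(d) The sign test has $B_\psi(\Gamma)=\Gamma$. Every other score covered by Theorem 1 has $B_\psi(\Gamma)>\Gamma$ for all $\Gamma$.*

**Table 2.** Infimum and supremum of the pooled design sensitivity when every subgroup has design sensitivity $\Gamma$.

| Statistic | $\Gamma=1$ | $\Gamma=3$ | $\Gamma=10$ |
|---|---|---|---|
| Wilcoxon | 0.36, 2.76 | 0.94, 8.27 | 2.26, 30.6 |
| $(8,8,8)$, that is $r=8$ | 0.06, 16.6 | 0.16, 60 | 0.33, 315 |
| Binary, $\tau=2/3$ | 0.11, 9 | 0.26, 35 | 0.40, 252 |

For Wilcoxon's test the two ends are asymptotic to $\sqrt\Gamma$ and $\frac12\Gamma\log\Gamma$ as $\Gamma\to\infty$. The steeper scores in Table 2, which are attractive under light-tailed errors, allow much wider ranges.

A design sensitivity below one means that the statistic points toward a negative effect. Formula (4) therefore gives the exact threshold for Simpson's reversal. Let $\Gamma_c\approx3.25$ solve $B_\psi(1/\Gamma_c)=1$. If all subgroups have Wilcoxon design sensitivity at least $\Gamma_c$, pooling cannot reverse the direction, and no smaller number has this property. For binary scores with $\tau\ge1/2$, no finite threshold exists.

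## 6. Comparing subpopulations

We return to the choice between one subgroup and the union of two. For Wilcoxon's test,

$$\mu(F)=\pi_1^2\mu_1+\pi_2^2\mu_2+2\pi_1\pi_2\mu_{12},$$

where $\mu_k=\mu(F_k)$ and $\mu_{12}=\mathrm P(Y_1+Y_2>0)$ for independent $Y_k\sim F_k$.

**Theorem 2.** *For Wilcoxon's test and given $\mu_1\ge\mu_2$, the possible values of $\mu_{12}$ are exactly those satisfying*

$$\sqrt{\mu_1}\,\big(1-\sqrt{1-\mu_2}\big)\le\mu_{12}\le1-\sqrt{1-\mu_2}\,\big(1-\sqrt{\mu_1}\big).$$

The studies in Table 1 attain the two ends. Substituting the upper end shows that the better subgroup is guaranteed to do at least as well as the pooled study if and only if

$$\pi_2(1-\mu_2)+2\pi_1\sqrt{1-\mu_2}\,(1-\sqrt{\mu_1})\ge(1+\pi_1)(1-\mu_1).$$

The next result shows how the possible gain grows with the number of subgroups.

**Proposition 1.** *Let $B_K(\Gamma)$ be Wilcoxon's pooling bound restricted to at most $K\ge2$ subgroups, and let $L=\operatorname{arsinh}\sqrt\Gamma$. Then*

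$$1+(K-1)\tanh\frac{L}{2(K-1)}\le\frac{1+B_K(\Gamma)}{1+\Gamma}\le\min\{K,\,1+L\},$$

*with equality on the left when $K=2$.*

Thus the ratio exceeds one by between $0.46$ and $1$ times $\min\{K-1,L\}$.

Large gains and losses do not require effect modification. Under random assignment, a constant additive effect $d$ produces exactly the distributions that are symmetric about $d$.

**Proposition 2.** *Use Wilcoxon's test and fix $d>0$ and $\Gamma\ge3$. Over mixtures in which every $F_k$ is symmetric about $d$ and has design sensitivity $\Gamma$,*

$$\sup\{1+\tilde\Gamma(F)\}\ge(1+\Gamma)\Big\{1+\operatorname{arcosh}\frac{\sqrt{1+\Gamma}}2\Big\},\qquad\inf\{1+\tilde\Gamma(F)\}\le2\sqrt{1+\Gamma}.$$

By (4), this supremum is again asymptotic to $\frac12\Gamma\log\Gamma$. A common symmetric log-concave error shape does restore the preference for the best subgroup.

**Proposition 3.** *Let $\psi$ be any nondecreasing score. Suppose $F_k$ is the law of $\sigma_k(d_k+E)$, where $\sigma_k>0$, $d_1=\max_kd_k\ge0$, and $E$ has a log-concave density symmetric about zero. Then $\tilde\Gamma(F)\le\tilde\Gamma(F_1)$.*

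Losses remain possible in this model. If $F_k=\mathrm N(\sigma_k,\sigma_k^2)$, every subgroup has Wilcoxon limit $\mu=\Phi(\sqrt2)$, so $\tilde\Gamma\approx11.7$. With many equally large subgroups on widely separated scales, the cross terms $\Phi\{(\sigma_j+\sigma_k)/(\sigma_j^2+\sigma_k^2)^{1/2}\}$ approach $\Phi(1)$. The pooled design sensitivity then falls to about $5.3$.

## 7. Discussion

Joint and separate ranking both give valid sensitivity analyses, but they use different statistics. An overall sensitivity value from joint ranking should not be read as an average of subgroup values. By Proposition 2, even a large gap between them does not establish effect modification.

Theorem 1 does not cover redescending scores such as $(8,6,7)$, because its proof uses monotonicity. For a fixed $K\ge3$, and under a constant effect, we have given bounds of the correct order but not exact values.

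## Appendix A. Proofs

### A.1. Proof of Theorem 1

For a continuous $F$, define

$$N(u)=\mathrm P\{Y<0,\ H(|Y|)\le u\},\qquad0\le u\le1.$$

This function is nondecreasing and 1-Lipschitz, with $N(0)=0$. Let $d\psi$ be the measure with distribution function $\psi$, including an atom $\psi(0)$ at zero. Fubini's theorem gives

$$1-\mu(F)=\int_0^1\psi\,dN=\int\{N(1)-N(u)\}\,d\psi(u).\tag{5}$$

In particular, $\int\psi\,dN$ is continuous under uniform convergence of $N$.

Since $N(H(y))=\mathrm P(-y\le Y<0)$, a mixture satisfies

$$u=\sum_k\pi_ku_k,\qquad N(u)=\sum_k\pi_kN_k(u_k),\qquad\text{where }u=H(y),\ u_k=H_k(y).\tag{6}$$

Let $\hat N_k$ be the least concave majorant of $N_k$. It is the analogue of the ROC convex hull (Provost and Fawcett, 2001). Let $\xi_k\in[0,1]$ be its slope, and let $S_k(x)$ be the length of $\{u:\xi_k(u)>x\}$.

**Lemma 1.** *With $S=\sum_k\pi_kS_k$, we have $1-\mu(F)\ge\int_0^1\Psi(S(x))\,dx$.*

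*Proof.* Because $\xi_k$ is nonincreasing, $\hat N_k(u)=\int_0^1\min\{u,S_k(x)\}\,dx$. By (6) and concavity of the minimum,

$$N(u)\le\int_0^1\min\{u,S(x)\}\,dx.$$

Also $\hat N_k(1)=N_k(1)$, so $N(1)=\int_0^1S$. Hence $N(1)-N(u)\ge\int_0^1(S(x)-u)_+\,dx$. Now apply (5) and the identity $\int(s-u)_+\,d\psi(u)=\Psi(s)$. ∎

For $x\ge x_0$ and $0\le t\le1$, put

$$n(x)=xa(x),\qquad b(x)=a(x)-n(x),\qquad G_x(t)=\Psi\big(b(x)+tn(x)\big)-\Psi\big(b(x)\big).$$

Thus $G_x(0)=0$ and $G_x(1)=\varepsilon$.

**Lemma 2.** *If $x_1\ge x_2\ge x_0$, then $G_{x_1}\le G_{x_2}$. The function $W$ is nondecreasing, concave and Lipschitz, and it is jointly continuous in $(x,\varepsilon)$.*

*Proof.* Use subscripts for values at $x_1$ and $x_2$. Equation (2) gives $a_1\le a_2$, and hence $b_1\le b_2$.

We claim that $n_1\ge n_2$. If $n_1<n_2$, then

$$\varepsilon=\int_{a_1-n_1}^{a_1}\psi\le\int_{a_2-n_1}^{a_2}\psi\le\int_{b_2}^{a_2}\psi=\varepsilon.$$

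So $\psi$ vanishes just above $b_2$, and therefore on $[0,b_2]$. This forces $\Psi(a_1)=\Psi(a_2)=\varepsilon$, so $a_1=a_2$ and $n_1\ge n_2$, a contradiction.

Let $f_i(t)=n_i\psi(b_i+tn_i)$. The argument $b_1+tn_1$ is never larger than $b_2+tn_2$, and it increases at least as fast. Since $\log\psi$ is nondecreasing and concave, $f_1/f_2$ is nondecreasing once $f_1$ is positive. Thus $f_1-f_2$ stays positive after it first becomes positive. Its integral over $[0,1]$ is zero, so its integral over each $[0,t]$ is at most zero. This proves $G_{x_1}\le G_{x_2}$.

Marginals of log-concave functions are log-concave (Prékopa, 1973). Hence the set

$$\Big\{(a,n):0\le n\le a\le1,\ \int_{a-n}^a\psi\ge\varepsilon\Big\}$$

is convex. The perspective map $(a,n)\mapsto(n/a,1/a)$ preserves convexity and sends this set to $\{(x,w):x_0\le x\le1,\ 1\le w\le W(x)\}$. So $W$ is concave on $[x_0,1]$.

On that interval $W$ is nondecreasing and $W(x)=x/n(x)\le x/x_0$. Its right slope at $x_0$ is therefore at most $1/x_0$, which makes $W$ concave and Lipschitz on $[0,1]$. Joint continuity follows from continuity of $\Psi$ and uniqueness of $x_0$ and $a(x)$. ∎

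The next lemma turns the constraint on a subgroup into a linear constraint, which survives mixing. For Wilcoxon's score it resembles the isoperimetric inequality in the Minkowski plane (Bahn and Ehrlich, 1999), although we do not use that result.

**Lemma 3.** *If $1-\mu(F_k)\ge\varepsilon$, then $\int_0^1S_kW'=\int_0^1W(\xi_k(u))\,du\ge1$.*

*Proof.* The equality is Fubini's theorem. Drop the subscript $k$. We first show that every piecewise linear, nondecreasing, 1-Lipschitz $N$ satisfies

$$\int_0^1W(\xi)\le1\quad\Longrightarrow\quad\int_0^1\psi\,dN\le\varepsilon.\tag{7}$$

Let $0=A_0<\dots<A_J=1$ be the vertices of $\hat N$, at which $\hat N=N$. Let $x_1>\dots>x_J$ be its slopes and $\ell_j=A_j-A_{j-1}$. Write $a_j,b_j,n_j,G_j$ for the quantities above evaluated at $\max(x_j,x_0)$. Define

$$\theta_j=\ell_jW(x_j),\qquad t_j=1-\sum_{i>j}\theta_i.$$

Then $\ell_jx_j=\theta_jn_j$. The hypothesis of (7) gives $0\le\sum_{i\le j}\theta_i\le t_j\le1$.

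We next check that $A_j\le t_ja_j$.

- If $x_j\ge x_0$, then $A_j=\sum_{i\le j}\theta_ia_i\le t_ja_j$, since $a_i\le a_j$.
- If $x_j<x_0$, then $a_j=1$ and $\theta_i\le\ell_i$ for $i>j$. Hence $A_j=1-\sum_{i>j}\ell_i\le t_j$.

In both cases it follows that $A_j\le b_j+t_jn_j$.

On $[A_{j-1},A_j]$ the measure $dN$ has density at most one and mass $\theta_jn_j$. Since $\psi$ is nondecreasing,

$$\int_{A_{j-1}}^{A_j}\psi\,dN\le\Psi(A_j)-\Psi(A_j-\theta_jn_j)\le G_j(t_j)-G_j(t_{j-1}).$$

Summing over $j$ and using Lemma 2,

$$\int_0^1\psi\,dN\le G_J(1)-G_1(t_0)+\sum_{j<J}\{G_j(t_j)-G_{j+1}(t_j)\}\le\varepsilon.$$

This proves (7).

Now take a general $N$ and suppose $\int W(\xi)<1$. By continuity, this remains true when $W$ is defined from some $\varepsilon'<\varepsilon$. Let $N^{(m)}$ interpolate $N$ linearly at the multiples of $1/m$. These functions and their concave majorants converge uniformly, so the slopes of the majorants converge to $\xi$ almost everywhere. By bounded convergence, (7) applies to $N^{(m)}$ with $\varepsilon'$ for all large $m$. In the limit $\int\psi\,dN\le\varepsilon'<\varepsilon$, contrary to the assumption. ∎

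*Upper bound.* Define

$$V=\inf\Big\{\int_0^1\Psi(S):\ S:[0,1]\to[0,1]\text{ measurable},\ \int_0^1SW'\ge1\Big\}.\tag{8}$$

By Lemmas 1 and 3, every mixture allowed in Definition 1 has $1-\mu(F)\ge V$.

*Sharpness.* Take any feasible $S$ in (8). Replace it by its decreasing rearrangement, and then by its average on $[0,x_0)$. Both steps preserve feasibility, because $W'$ is nonincreasing and is constant on $[0,x_0)$. Neither increases the objective, because $\Psi$ is convex.

Next round $S$ up to a multiple of $1/m$, at a cost of at most $\psi(1)/m$, and scale it down until the constraint is an equality. Almost everywhere we now have

$$S=\sum_{j=1}^Jw_j1_{[0,x_j)},\qquad w_j>0,\quad1\ge x_1>\dots>x_J\ge x_0,\quad\sum_j\frac{w_j}{a(x_j)}=1.$$

Build a ladder by taking, for $j=1,\dots,J$ in turn, $M$ subgroups with parameters $b(x_j),n(x_j)$ and proportion $w_j/(Ma(x_j))$ each. By (2), each has design sensitivity $\Gamma$.

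Put $s_j=w_1+\dots+w_j$ and $s_0=0$. In the pooled study, the rank interval $[s_{j-1},s_j]$ consists of $M$ equal cells, and the top fraction $x_j$ of each cell is negative. All ranks above $s_J$ are positive. As $M\to\infty$, (5) gives

$$1-\mu(F)\to\sum_jx_j\{\Psi(s_j)-\Psi(s_{j-1})\}=\int_0^1\Psi(S).$$

Hence $1/(1+B_\psi(\Gamma))=V$.

*Duality.* For $\lambda\ge0$ and feasible $S$, the definition of $\Psi^*$ gives $\int\Psi(S)\ge\lambda-\int\Psi^*(\lambda W')$.

For the reverse inequality, let $v(c)$ be the value of (8) with constraint $\int SW'\ge c$. It is convex, nondecreasing and finite for $c\le W(1)$. Since $W(1)>1$, it has a subgradient $\lambda\ge0$ at $c=1$. So every $S$ with values in $[0,1]$ satisfies

$$V\le\lambda+\int_0^1\{\Psi(S)-\lambda SW'\}.$$

Minimizing pointwise over $S$ proves (3). ∎

### A.2. Proof of Corollary 1

Spread each observation uniformly over an interval short enough to preserve all signs and the order of the absolute values. The resulting continuous distribution has $\mu=T$. It is the mixture of the corresponding subgroup distributions, which have $\mu=T_k$. So (1) holds exactly for the odds of $T$ and the $T_k$.

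It remains to show that $|\kappa^*-T|\le\delta_n$ for any $n$ pairs. We have $\sum q_i=1$, and $\sum q_i^2\le\|\psi\|_2^2/n$ by Cauchy–Schwarz. Hoeffding's inequality then gives $\bar p_\kappa<\alpha$ for $\kappa<T-\delta_n$, and $\bar p_\kappa>1-\alpha\ge\alpha$ for $\kappa>T+\delta_n$. ∎

Under independent sampling from $F$, the Glivenko–Cantelli theorem makes the curve $N$ of the spread data converge uniformly to that of $F$. By (5), both $T$ and $\kappa^*$ converge almost surely to $\mu(F)$, as stated in Section 2.

### A.3. Proof of Corollary 2

We evaluate (8), starting with (b). Hölder's inequality gives

$$V\ge\Big\{\int_0^1(W')^{r/(r-1)}\Big\}^{-(r-1)}.$$

Equality holds for $S\propto(W')^{1/(r-1)}$ with $\int SW'=1$. This $S$ is feasible: it is largest on $[0,x_0)$, where its value is $\int_0^{x_0}SW'\le1$.

Here $x_0=1-p$, $\varepsilon=1-p^r$, and $W(1-y)=\{(1-y^r)/\varepsilon\}^{1/r}$ for $0\le y\le p$. Therefore

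$$\int_0^1(W')^{r/(r-1)}=x_0^{-1/(r-1)}+\varepsilon^{-1/(r-1)}\int_0^p\frac{y^r}{1-y^r}\,dy,$$

which proves (b).

For $r=2$, the bracket in (b) is $1+\operatorname{artanh}p=1+\operatorname{arsinh}\sqrt\Gamma$. This proves (a).

In (c), $x_0=\varepsilon(1-\tau)$ and $W(x)=\min\{x/x_0,\,1/(\tau+x_0)\}$. With $x_1=x_0/(\tau+x_0)$, the constraint says that $S$ averages at least $\tau+x_0$ on $[0,x_1]$. Jensen's inequality gives $V\ge x_1\Psi(\tau+x_0)=x_1\varepsilon$, and $S=(\tau+x_0)1_{[0,x_1)}$ attains this value.

The case $\tau=0$ is the sign test. For any other score, convexity gives $\Psi(1-\varepsilon)<1-\varepsilon$, so $x_0<\varepsilon$. Taking $S=1_{[0,x_0)}$ shows that $V\le x_0<\varepsilon$, which proves (d). ∎

### A.4. Proof of Theorem 2

Let $e_k=1-\mu_k$, $p_k=\mathrm P(Y_k<0)$ and $c=1-\mu_{12}$. Take four independent variables $Y_k^\pm$, distributed as $|Y_k|$ given $\pm Y_k>0$. If the conditioning event is null, use any continuous law on $(0,\infty)$. With $\beta_k=\mathrm P(Y_k^->Y_k^+)$,

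$$e_k=p_k^2+2p_k(1-p_k)\beta_k\le\{p_k+(1-p_k)\beta_k\}^2.$$

Choose $\{i,j\}=\{1,2\}$ with $p_i\ge p_j$. Then

$$c=p_ip_j+p_i(1-p_j)\mathrm P(Y_i^->Y_j^+)+p_j(1-p_i)\mathrm P(Y_j^->Y_i^+).$$

If $Y_i^->Y_i^+$ and $Y_j^->Y_j^+$, then $Y_i^->Y_j^+$ or $Y_j^->Y_i^+$. This kind of cycle argument is familiar from nontransitive dice (Trybuła, 1965). It shows that the two probabilities in the last display sum to at least $\beta_i\beta_j$. Since $p_i(1-p_j)\ge p_j(1-p_i)$,

$$c\ge(1-\beta_j)p_ip_j+\beta_jp_j\{p_i+(1-p_i)\beta_i\}\ge\sqrt{e_i}\,\{(1-\beta_j)p_j^2+\beta_jp_j\}.$$

The function $\phi(e)=1-\sqrt{1-e}$ is convex, with $\phi(p_j^2)\le p_j^2$ and $\phi(2p_j-p_j^2)=p_j$. Because $e_j=(1-\beta_j)p_j^2+\beta_j(2p_j-p_j^2)$, we obtain $c\ge\sqrt{e_i}\,\phi(e_j)$.

Now $\phi(e)/\sqrt e$ is increasing and $e_1\le e_2$. For either labelling, therefore, $c\ge\sqrt{e_2}\,\phi(e_1)$. This is the upper bound on $\mu_{12}$. Applying it to $-Y_2$ and $-Y_1$ gives the lower bound.

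For attainment, take $z_1,\dots,z_4\ge0$ with $z_2\ge z_1+1$ and $z_4\ge z_3+1$, and spread mass uniformly as follows.

- $F_1$ has mass $\sqrt{\mu_1}$ on $(z_1,z_1+1)$ and the rest on $(-z_2-1,-z_2)$.
- $F_2$ has mass $\sqrt{1-\mu_2}$ on $(-z_3-1,-z_3)$ and the rest on $(z_4,z_4+1)$.

These distributions have the required $\mu_1$ and $\mu_2$. The choices $z=(1,2,0,3)$ and $z=(0,3,1,2)$ attain the upper and lower ends. By continuity, the segment joining them attains every intermediate value. ∎

### A.5. Proofs of Propositions 1 and 2

For Wilcoxon's test, $1-\mu(F)\ge\sum_k\pi_k^2(1-\mu_k)\ge\varepsilon/K$. Together with (4), this gives the upper bound in Proposition 1.

For $0\le t_1\le\dots\le t_K\le L$, take the ladder with

$$a_k=\sqrt\varepsilon\cosh t_k,\qquad b_k=\sqrt\varepsilon\sinh t_k,\qquad n_k=\sqrt\varepsilon\,e^{-t_k}.$$

Here $a_k\le1$ because $\cosh L=1/\sqrt\varepsilon$. Each subgroup has $1-\mu_k=a_k^2-b_k^2=\varepsilon$. For $j<k$ we have $\mathrm P(Y_j+Y_k<0)=a_jn_k$, so

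$$\frac{1-\mu(F)}\varepsilon=\sum_k\pi_k^2+2\sum_{j<k}\pi_j\pi_k\cosh(t_j)e^{-t_k}.\tag{9}$$

Choose $t_k=(k-1)L/(K-1)$ and put $\rho=e^{-L/(K-1)}$. Then (9) is at most $\sum_{j,k}\pi_j\pi_k\rho^{|j-k|}$. The vector $w=(1,1-\rho,\dots,1-\rho,1)$ satisfies $\sum_k\rho^{|j-k|}w_k=1+\rho$ for every $j$. With $\pi\propto w$, the reciprocal of the quadratic form is

$$1+(K-1)\frac{1-\rho}{1+\rho},$$

which is the stated lower bound.

For $K=2$, Theorem 2 gives $1-\mu_{12}\ge\sqrt\varepsilon\,\phi(\varepsilon)=\varepsilon e^{-L}$. Hence $1-\mu(F)\ge\varepsilon(1+e^{-L})/2$, and the lower bound is exact. This proves Proposition 1.

For Proposition 2, let $L_0=\operatorname{arcosh}(\frac12\sqrt{1+\Gamma})$. Let $\omega$ be Lebesgue measure on $[0,L_0]$ plus a unit atom at $L_0$. For $0\le t\le L_0$,

$$\int\cosh(s\wedge t)e^{-(s\vee t)}\,d\omega(s)=e^{-t}\sinh t+e^{-t}\cosh t=1.$$

Take equal proportions, and let $t_k$ be the $k/K$ quantile of $\omega/(1+L_0)$. Then (9) converges to $1/(1+L_0)$ as $K\to\infty$.

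In this ladder, each $F_k$ has mass $a_k\le1/2$ in $(-2K,2K)$. Keep that part and add its mirror image about $2K+1$. Spread the remaining mass $1-2a_k$ uniformly on $(2K,2K+2)$. The new distribution is symmetric about $2K+1$. Only mass above $2K$ has moved, and it stays above $2K$, so no Wilcoxon limit changes. A common rescaling moves the centre to $d$. This proves the bound on the supremum.

For the infimum, give $F_k$ mass $\sqrt\varepsilon$ uniformly on $(-2k+1,-2k+2)$ and mass $\frac12-\sqrt\varepsilon$ uniformly on $(2k-1,2k)$. Add the mirror image about $2K+1$ and rescale as before. Then $1-\mu_k=\varepsilon$, and $\mathrm P(Y_j+Y_k<0)=\sqrt\varepsilon/2$ for $j\ne k$. With equal proportions, $1-\mu(F)\to\sqrt\varepsilon/2$. ∎

### A.6. Proof of Proposition 3

Put $D_k(u)=N_k(1)-N_k(u)$. This function does not depend on $\sigma_k$, so we compute it with $Y_k=d_k+E$. For $u<1$, choose $y_k$ with $H_k(y_k)=u$. Then

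$$D_k(u)=\mathrm P(Y_k<-y_k)=1-u-\mathrm P(Y_k>y_k).$$

Since $Y_1$ is stochastically at least as large as $Y_k$, we have $D_k(u)\ge D_1(u)$. Use the first expression when $y_k\le y_1$, and the second otherwise.

Let $f$ be the density of $E$. The slope of $N_1$ at $H_1(y)$ is

$$\frac{f(y+d_1)}{f(y+d_1)+f(y-d_1)},$$

which is nonincreasing in $y$ by log-concavity. So $D_1$ is convex. Applying (6) to the original mixture, and then Jensen's inequality,

$$N(1)-N(u)=\sum_k\pi_kD_k(u_k)\ge\sum_k\pi_kD_1(u_k)\ge D_1(u).$$

By (5), $\mu(F)\le\mu(F_1)$. ∎
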